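# Unreliable Acknowledgments Force Unbounded Controller Order in Decentralized Control of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asghari, Ouyang and Nayyar solved a switched linear-quadratic problem in which a local controller reports to a global controller over a lossy, perfectly acknowledged link. Their optimal strategies store a single state estimate. We show that no comparable memory bound survives when the global controller's replies can be lost. We say that a strategy has order $k$ if, whenever a reply is missing, the local controller acts as a linear filter with $k$ states. Its gains may depend on the current local mode and on the observed history of links and global modes. The strategy is otherwise unrestricted. For a scalar plant with a penalty $c$ on disagreement between the two actions, and under explicit conditions on the loss probabilities, the best cost at order $k$ is $c^{\gamma_k+o(1)}$. We determine every $\gamma_k$, and the sequence is strictly decreasing. For any $k$ and any loss probabilities in $(0,1)$, we then construct a switched system with six states, eight global modes and two local modes that is mean-square stabilizable at order $k+4$ but not at order $k$. Without switching, order zero suffices whenever stabilization is possible.

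## I. Introduction

Controllers that share a network must keep track of each other as well as of the plant. Acknowledgments make this easy, because they tell a sender exactly what the receiver knows. The common information approach [4] then yields explicit optimal strategies for local and remote controllers, over finite [2] and infinite [3] horizons.

Asghari, Ouyang and Nayyar [1] extended this theory to plants with independent global and local modes. Their strategies are linear in the current states and one common estimate, so the plant dimension bounds the required memory. Switching also gives the acknowledgment a second role, since the gains depend on whether the local mode was delivered.

In this paper we ask how much of that structure survives if the replies of the global controller are unreliable. The local mode may affect their loss probability. For example, a mobile robot may have a wired connection in one mode and a wireless connection in another. A natural remedy is to let the local controller run a few more linear estimators during outages. We show that no fixed number of them is enough.

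- **Cost.** For a scalar plant satisfying condition (4) below, we find the exact growth exponent of the optimal cost at every order (Theorem 1). For example, let the pole be $\sqrt2$ and let both links lose a quarter of their packets. The best cost at order $k$ is then $c^{(k+1)/(4k+1)+o(1)}$, where $c$ is the disagreement penalty. With reliable replies it is bounded in $c$.
- **Stability.** For any constant loss probabilities in $(0,1)$, the least stabilizing order is unbounded over stabilizable switched systems of one fixed size (Theorem 2). Without switching, it is zero (Theorem 3).

The lower bounds allow arbitrary messages, an arbitrary nonlinear global controller, and arbitrary nonlinear processing of every reply that arrives. Linearity is required only of the local controller, and only during outages.

For a single controller, missing acknowledgments are known to destroy separation and the optimality of linear laws [5], [6]. The closest results on order concern other models. Optimal team controllers can be irrational [7], near-optimal decentralized $H_\infty$ controllers can need unbounded order [8], and so can stable stabilizing compensators [9]. We know of no earlier order lower bound for the model of [1] with lossy replies, or of a matching cost bound at each order.

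Our proofs use two classical ideas: the indistinguishability argument for coordinated attack [10], [11], and the Hankel rank bound of realization theory [12]. Our strategies buffer future inputs, as in sequence-based control [13]. They also use the familiar agreement rule of adopting the other party's value (see [14] for agreement over random links).

### A. Notation

We write $X_{s:t}$ for $(X_s,\dots,X_t)$, $\mathrm{vec}$ for stacking of vectors, and $x_+$ for $\max(x,0)$. The statement $\Gamma_{s:t}=0$ means that all these variables vanish. Asymptotic notation refers to $c\to\infty$. Implied constants may depend on the order, the pole $a$ and the link statistics, but not on $c$ or on time.

### B. Organization

Section II gives the model and two test systems. Section III derives a lower bound through a relaxed problem, and Section IV constructs matching strategies. Section V states the main theorems and Section VI concludes. Proofs are in the Appendices.

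## II. System Model and Problem Formulation

As in [1], the global state $X^0_t$ and the local state $X^1_t\in\mathbb R^{d^1_X}$ obey

$$
\begin{bmatrix}X^0_{t+1}\\X^1_{t+1}\end{bmatrix}
=\begin{bmatrix}A^{00}&0\\A^{10}&A^{11}\end{bmatrix}\begin{bmatrix}X^0_t\\X^1_t\end{bmatrix}
+\begin{bmatrix}B^{00}&0\\B^{10}&B^{11}\end{bmatrix}\begin{bmatrix}U^0_t\\U^1_t\end{bmatrix}+W_t .\tag{1}
$$

The top blocks depend on the global mode $M^0_t$. The bottom blocks also depend on the local mode $M^1_t$. The two mode sequences are finite-valued and i.i.d., the noise is i.i.d. standard Gaussian, and the three sequences are independent. We take $X_0=0$.

In slot $t$, the global controller $C^0$ observes $(X^0_t,M^0_t)$ and the local controller $C^1$ observes $(X^1_t,M^0_t,M^1_t)$. Then:

1. $C^1$ sends a packet, which is lost ($\Gamma_t=0$) with probability $p\in(0,1)$.
2. $C^0$ sends a reply, whether or not the packet arrived. It is lost ($\Lambda_t=0$) with probability $Q_t=q(M^1_t)$.
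3. Both controllers act.

Given the modes, the losses are independent of each other and of the noise. A message may carry everything its sender knows. The information available for choosing $U^n_t$ is therefore $H^n_t$, where

$$
\begin{aligned}
H^0_t&=H^0_{t-1}\cup\{X^0_t,M^0_t,\Gamma_t\}\cup\big(H^1_{t-1}\cup\{X^1_t,M^1_t\}\ \text{ if }\Gamma_t=1\big),\\
H^1_t&=H^1_{t-1}\cup\{X^1_t,M^0_t,M^1_t,\Lambda_t\}\cup\big(H^0_t\ \text{ if }\Lambda_t=1\big).
\end{aligned}\tag{2}
$$

Acknowledgments and the global state thus travel in the replies. When $q\equiv0$, the strategies of [1] can be implemented. All strategies are measurable and have square-integrable actions.

Let $\omega_t=(Q_t,\Gamma_t,\Lambda_t)$. The *view* $V^n_t$ is the part of $\omega_{0:t}$ listed in $H^n_t$:

- $V^0_t$ consists of $\Gamma_{0:t}$ and of $(Q_{0:i},\Lambda_{0:i-1})$ for the last $i\le t$ with $\Gamma_i=1$.
- $V^1_t$ consists of $(Q_{0:t},\Lambda_{0:t})$ and of $\Gamma_{0:i}$ for the last $i\le t$ with $\Lambda_i=1$.

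**Definition 1.** A strategy has *order $k$* if there are square-integrable vectors $\xi_t\in\mathbb R^k$, with $\xi_0=0$ and $\xi_{t+1}$ a function of $H^1_t$, such that

$$
\mathrm{vec}(U^1_t,\xi_{t+1})=K_t\,\mathrm{vec}(X^1_t,\xi_t)\qquad\text{whenever }\Lambda_t=0 .\tag{3}
$$

The matrix $K_t$ may be any function of $(t,M^0_{0:t},M^1_t,V^1_t)$.

Some restriction of this kind is needed to measure memory, since a measurable map can store many real numbers in one.

**System I.** There is no global plant, and the local mode is $Q_t$ itself. The local state $Z_t$ is scalar, with dynamics and stage cost

$$
Z_{t+1}=aZ_t+U^1_t+W_t,\qquad \mathcal E_t=Z_t^2+(U^1_t)^2+c\,(U^0_t-U^1_t)^2,
$$

where $a>1$ and $c>0$. The cost is positive definite, as [1] requires. One may think of $U^1_t$ as a demand that $C^0$ must supply at the same moment.

**Problem 1.** Determine $J_k(c)$, the infimum of $\limsup_{t\to\infty} t^{-1}\sum_{i<t}\mathbb E\,\mathcal E_i$ over strategies of order $k$ for System I.

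A strategy is *stabilizing* if $\sup_t\mathbb E[|X_t|^2+|U_t|^2]<\infty$.

**Problem 2.** Can the order needed for stabilization be bounded in terms of the dimensions, the numbers of modes and the loss probabilities?

The next system answers Problem 2 by feeding accumulated cost back into the disturbance.

**System II.** Let $q>0$ be constant and $T=\lceil(\log c)^2\rceil$, with $c$ large. The local mode is a fair sign $S^1_t$. The global mode $(R_t,S^0_t,\tilde S^0_t)$ has independent components: a Bernoulli variable of mean $1/T$ and two fair signs. The states are $X^0=(L^0,G^0)$ and $X^1=(Z,Y,L^1,G^1)$. Omitting the additive noises, the dynamics when $R_t=0$ are

$$
\begin{aligned}
Z_{t+1}&=aZ_t+U^1_t+S^1_tY_t, & Y_{t+1}&=Y_t,\qquad L^n_{t+1}=U^n_t,\\
G^0_{t+1}&=G^0_t+\sqrt c\,S^0_tL^0_t, & G^1_{t+1}&=G^1_t+\sqrt c\,S^0_tL^1_t+\tilde S^0_tZ_t .
\end{aligned}
$$

When $R_t=1$, we set $Y_{t+1}=\zeta(G^1_t-G^0_t)$ and reset the other coordinates to zero, again before adding noise. The gain $\zeta$ will be chosen later. This system has the form (1).

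## III. Relaxed Problem and Lower Bound

Call slot $t$ *certified* if $Q_t=0$ and $\Gamma_t=1$. In such a slot $C^0$ learns from the reported mode that its reply will arrive, so both controllers recognize the event. Call the slot *silent* if $\Gamma_t=\Lambda_t=0$. Put

$$
\mu=\mathbb P(\text{not certified})=1-(1-p)\mathbb P(Q_t=0),\qquad \lambda=\mathbb P(\text{silent})=p\,\mathbb EQ_t .
$$

In Sections III and IV we assume

$$
\mu a^2>1,\qquad pa^2<\mu .\tag{4}
$$

This implies $0<\lambda\le p<\mu$. If replies can be lost in every mode, then $\mu=1$ and (4) reduces to $pa^2<1$.

Let $\alpha=\log a^2$, $\beta=\log(1/\mu)$ and $\ell=\log(1/\lambda)$, so that $0\le\beta<\alpha$ and $\ell>\alpha+\beta$. Define

$$
\theta=\frac{\alpha(\ell-\alpha)}{(\alpha-\beta)(\ell-\alpha-\beta)},\qquad N_k=\sum_{j=0}^k\theta^j,\qquad
\gamma_k=\frac{\alpha-\beta}{\ell-\beta-(\ell-\alpha-\beta)/N_k}.\tag{5}
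$$

The sequence $\gamma_k$ is positive and strictly decreasing.

The relaxed problem keeps only the correlations of states and actions with the disturbances, over a window $0,\dots,T$ with $T=\lceil(\log c)^2\rceil$.

**Definition 2.** A *response of rank $d$* is a family of real functions $z_{t,s},u^0_{t,s},u^1_{t,s}$ of $\omega=\omega_{0:T}$, indexed by $0\le s,t\le T$, with three properties.

- **(R1)** $z_{t,s}=0$ for $t\le s$, and $z_{t+1,s}=az_{t,s}+u^1_{t,s}+\mathbf 1\{t=s\}$ for $s\le t<T$.
- **(R2)** $u^n_{t,s}$ depends only on $V^n_t$. If $s\le t$ and $\Gamma_{s:t}=0$, then $u^0_{t,s}=0$.
- **(R3)** For each $r$ and $\omega_{0:r-1}$, there is a subspace of $\mathbb R^r$ of dimension at most $d$ that contains $(z_{r,s})_{s<r}$. It also contains $(u^1_{t,s})_{s<r}$ for every $t\ge r$ and every continuation with $\Lambda_{r:t}=0$.

Its *cost* is $\mathcal C=\sum_{t,s}\mathbb E[z_{t,s}^2+c(u^0_{t,s}-u^1_{t,s})^2]$.

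**Lemma 1.** *Fix a strategy of order $k$ for System I or II. Renumber any slot as slot $0$ and condition on the past, including $X_0$ and $\xi_0$. In System I put $y=1$. In System II also condition on all global modes, and suppose that $R_{0:T}=0$ and $y:=Y_0\ne0$. Then some response of rank $d^1_X+k$ satisfies*

$$
y^2\,\mathcal C\le\sum_{t=0}^T\mathbb E\big[Z_t^2+c(U^0_t-U^1_t)^2\big].
$$

*Proof.* Appendix A. ∎

We next compare the local action with what either controller would do if communication stopped. Let $\tilde{\mathbb P}$ be the law of $\omega$ given that no slot is certified. The slots remain i.i.d. under $\tilde{\mathbb P}$. Write $\|\cdot\|$ for the $L^2(\tilde{\mathbb P})$ norm, and $u^n_t$ for the vector $(u^n_{t,s})_s$. For $r\le t$ define the *silent plans*

$$
\bar u^{n,r}_t=\tilde{\mathbb E}\big[u^n_t\mid\omega_{0:r-1},\ \text{slots }r,\dots,t\text{ are silent}\big].
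$$

**Lemma 2.** *Every response satisfies, for $n=0,1$ and $r\le t$,*

$$
\|u^1_t-\bar u^{n,r}_t\|^2\le O(1)\,\frac{\mathcal C}{c\,\mu^r\lambda^{t-r}} .
$$

*Proof.* Appendix B. ∎

So a local controller of low cost must nearly follow its silent plan for some time, even when replies do arrive. That plan has to fit in its memory, which leads to the main bound.

**Lemma 3.** *Fix $k\ge0$ and $\varepsilon>0$. For all large $c$, every response of rank $k+1$ has $\mathcal C>c^{\gamma_k-\varepsilon}$.*

*Proof.* Appendix C. ∎

## IV. Strategies Based on a Decomposition of the Local State

The controllers split the state into batches. Each batch is cancelled at a fixed time, and they use the waiting period to agree on its size.

### A. The schedule

Fix $k$ and take $c$ large. Define the real number $n$ by $(\mu a^2)^n=c^{\gamma_k}$, and put $b=n/N_k$ and

$$
f(s)=n+\frac{\alpha}{\alpha-\beta}\,s,\qquad g(t)=b+\frac{\ell-\alpha}{\ell-\alpha-\beta}\,(t-n).
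$$

Both slopes are at least one, and $g(f(s))=b+\theta s$. By (5), $\log c=(\ell-\beta)n-(\ell-\alpha-\beta)b$. Taking logarithms verifies

$$
\mu^ta^{2(t-s)}=c^{\gamma_k}e^{(\alpha-\beta)(t-f(s))},\qquad
c\,\mu^s(\lambda a^2)^{t-s}=c^{\gamma_k}e^{(\ell-\alpha-\beta)(s-g(t))}.\tag{6}
$$

The first quantity is the price of leaving the disturbance of time $s$ uncancelled until time $t$. The second is the price of disagreement if it is cancelled at time $t$.

Set $\hat s_0=0$, and set $\hat t_j=f(\hat s_j)$ and $\hat s_{j+1}=g(\hat t_j)$ for $0\le j\le k$. Then $\hat s_{j+1}-\hat s_j=\theta^jb$ and $\hat s_{k+1}=n=\hat t_0$. Continue both sequences with constant spacing $\Delta=\theta^kb$.

Batch $j\ge0$ *closes* at $s_{j+1}=\lfloor\hat s_{j+1}\rfloor$ and is *executed* at $t_j=\lfloor\hat t_j\rfloor$. We also put $s_0=0$. These times satisfy

$$
s_{j+1}\le t_j\le s_{j+k+1}.\tag{7}
$$

The first inequality follows from $\hat s_{j+1}\le n\le\hat t_j$ for $j\le k$, and by translation afterwards. For the second, $\hat t_j-\hat s_{j+1}$ is nonincreasing in $j$, because $g$ has slope at least one. Meanwhile $\hat s_{j+k+1}-\hat s_{j+1}$ is nondecreasing, and the two quantities agree at $j=0$.

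### B. The strategies

Each controller keeps a *ledger*, initially zero. It has one *open* entry and one entry for each batch that has closed but has not been executed. Controller $C^1$ stores only its batch entries. Its open entry is defined as $Z_t$ minus their sum.

In a certified slot, both controllers apply $-aZ_t$ and clear their ledgers. The schedule restarts at clock time $0$ in the next slot. In any other slot, at clock time $t$, they proceed as follows.

1. If $\Gamma_t=1$, then $C^0$ copies the ledger of $C^1$. Next, if $\Lambda_t=1$, then $C^1$ copies the batch entries of $C^0$.
2. If $t=s_{j+1}$, each controller moves its open entry into batch $j$.
3. If $t=t_j$, each applies $-a$ times its entry for batch $j$ and deletes that entry. Otherwise both apply zero.
4. All stored entries are multiplied by $a$.

By (7), at most $k$ batches are carried from one slot to the next. The clock is a function of $V^1_t$, so this strategy has order $k$.

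**Lemma 4.** *Apply this strategy to $Z_0=D_0$, $Z_{t+1}=aZ_t+U^1_t+D_{t+1}$, where the $D_s$ are orthogonal and the sequence $(D_s)$ is independent of the links. Then*

$$
\mathbb E\big[\mathcal E_t\,\mathbf 1\{\text{no slot before }t\text{ is certified}\}\big]\le O(c^{\gamma_k})\,\mu^{(t-\hat t_k)_+}\max_{s\le t}\mathbb ED_s^2 .
$$

*Proof.* Appendix D. ∎

## V. Optimal Cost and Stabilizing Order

**Theorem 1.** *In System I, if (4) holds, then for every $k\ge0$,*

$$
\lim_{c\to\infty}\frac{\log J_k(c)}{\log c}=\gamma_k .
$$

*In particular, $J_k(c)/J_{k+1}(c)\to\infty$. If instead $\mu a^2<1$, then $J_0(c)$ is bounded in $c$.*

*Proof.* Appendix E. ∎

**Remark 1.** The local modes determine three regimes.

- If replies can be lost in every mode and $pa^2<1$, then $\gamma_k=(k+1)\alpha/(k\ell+\alpha)$. This approaches its limit at rate $1/k$.
- If some mode has reliable replies and (4) holds, then $\theta>1$. Each additional state still lowers the exponent, but the convergence is geometric.
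- If certified slots are frequent enough that $\mu a^2<1$, bounded cost needs no memory. This includes the setting of [1] with $pa^2<1$.

When $pa^4<1$, only the boundary case $\mu a^2=1$ is not covered.

**Theorem 2.** *Fix $p\in(0,1)$, a constant $q\in(0,1]$, and $k\ge0$. There are $a$, $c$ and $\zeta$ such that System II has a linear stabilizing strategy of order $k+4$, while $\mathbb E|X_t|^2$ grows at least exponentially under every strategy of order $k$.*

*Proof.* Appendix F. ∎

System II always has six states, two scalar inputs, eight global modes and two local modes. The answer to Problem 2 is therefore negative, however rarely replies are lost. The next theorem shows that switching is essential to this conclusion.

**Theorem 3.** *Suppose that both modes in (1) are constant. If any stabilizing strategy exists, then there is one with $U^1_t=F^1X^1_t$ for a constant matrix $F^1$.*

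*Proof.* Appendix G. ∎

**Remark 2.** The lower bounds apply in particular to one-bit acknowledgments. The matching strategies send up to $k+1$ numbers per packet and $k$ per reply. We do not claim that one-bit replies attain the same exponents.

## VI. Conclusion

We studied the switched system of [1] with unreliable replies, for local controllers that are linear during outages in the sense of Definition 1. Under (4), each additional controller state lowers the cost of a scalar plant by a power of the disagreement penalty, and we determined that power. With switching, the same effect makes the stabilizing order unbounded at fixed system size. Hence no extension of [1] to lossy replies can retain such strategies with an order bounded by the size of the system.

## Appendix A: Proof of Lemma 1

Let $D_s=W_s$ in System I and $D_s=S^1_s$ in System II. Define

$$
z_{t,s}=\mathbb E[Z_tD_s\mid\omega]/y,\qquad u^n_{t,s}=\mathbb E[U^n_tD_s\mid\omega]/y .
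$$

Given $\omega$, the $D_s$ are centered and orthonormal. Bessel's inequality gives the cost bound.

*(R1).* For $t\le s$, the variable $D_s$ is independent of $(Z_t,\omega)$. For the recursion, multiply the equation for $Z_{t+1}$ by $D_s$ and take expectations. In System II, $Y_t-y$ is centered and independent of the signs, so $\mathbb E[S^1_tY_tD_s\mid\omega]=y\mathbf 1\{t=s\}$.

*(R2).* Within the window, neither plant is driven by the other side's state or action. Thus $X^n_{t+1}$ is determined by $H^n_t$ and the noise.

The view $V^0_t$ determines $V^0_{t-1}$ and $\Gamma_t$. When $\Gamma_t=1$, it also determines $(V^1_{t-1},Q_t)$. The view $V^1_t$ determines $(V^1_{t-1},Q_t,\Lambda_t)$. When $\Lambda_t=1$, it also determines $V^0_t$.

Induction in (2) now shows that $H^n_t$ is a function of $V^n_t$, the noises and the local signs. Averaging over the last two proves the first assertion. If $\Gamma_{s:t}=0$, then $H^0_t$ does not involve $D_s$, which proves the second.

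*(R3).* Fix $\omega$ with $\Lambda_{r:t}=0$. Iterating (3) and the local dynamics gives

$$
U^1_t=\Phi\,\mathrm{vec}(X^1_r,\xi_r)+\Xi ,
$$

where the row vector $\Phi$ and the scalar $\Xi$ depend only on local signs and noises of times at least $r$. They are independent of $(X^1_r,\xi_r,D_{0:r-1})$.

Hence $(u^1_{t,s})_{s<r}$ lies in the row space of the matrix with columns $\mathbb E[\mathrm{vec}(X^1_r,\xi_r)D_s\mid\omega]$, $s<r$. This matrix has $d^1_X+k$ rows and depends only on $\omega_{0:r-1}$. One of its rows is $y(z_{r,s})_{s<r}$. ∎

## Appendix B: Proof of Lemma 2

Under $\tilde{\mathbb P}$, a slot is silent with probability $\nu=\lambda/\mu<1$. Let $\pi_*$ be the least positive $\tilde{\mathbb P}$-probability of an outcome of one slot. Fix $t$ and put $\bar u^{0,t+1}_t=u^0_t$.

Fix $i\le t$ and $\omega_{0:i-1}$. For each possible outcome $w=(Q,\Gamma,\Lambda)$ of slot $i$, let

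$$
m^n(w)=\tilde{\mathbb E}\big[u^n_t\mid\omega_{0:i-1},\ \omega_i=w,\ \text{slots }i+1,\dots,t\text{ are silent}\big].
$$

Jensen's inequality gives $|m^0(w)-m^1(w)|\le\delta_i$, where

$$
\delta_i^2=\frac{\tilde{\mathbb E}[\,|u^0_t-u^1_t|^2\mid\omega_{0:i-1}]}{\pi_*\nu^{t-i}} .
$$

Note that $m^0(\omega_i)=\bar u^{0,i+1}_t$.

If $\Gamma=0$, then $m^0(w)=\bar u^{0,i}_t$ by (R2). If $\Gamma=1$, then $Q>0$ because the slot is not certified. The outcomes $(Q,1,0)$ and $(Q,0,0)$ are therefore both possible. When the later slots are silent, (R2) gives

$$
m^0(Q,1,\Lambda)=m^0(Q,1,0),\qquad m^1(Q,1,0)=m^1(Q,0,0),\qquad m^0(Q,0,0)=\bar u^{0,i}_t .
$$

In either case, $|\bar u^{0,i+1}_t-\bar u^{0,i}_t|\le2\delta_i$. Also, $\bar u^{1,i}_t$ is an average of the vectors $m^1(Q,0,0)$, so $|\bar u^{1,i}_t-\bar u^{0,i}_t|\le\delta_i$.

The triangle inequality and a geometric sum now give

$$
\|u^1_t-\bar u^{n,r}_t\|\le\|u^1_t-u^0_t\|+3\sum_{i=r}^t\|\delta_i\|\le O(1)\,\nu^{-(t-r)/2}\|u^1_t-u^0_t\| .
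$$

Finally, $u^1_t-u^0_t$ depends only on $\omega_{0:t}$, so $\|u^1_t-u^0_t\|^2\le\mu^{-(t+1)}\mathcal C/c$. ∎

## Appendix C: Proof of Lemma 3

Suppose that $\mathcal C\le c^{\gamma_k-\varepsilon}$. We will find a nonzero minor of size $k+2$ in a matrix of rank at most $k+1$. We use $n,b,f,g$ from Section IV-A, and let $h$ be the slope of $g$ plus $2$.

**Step 1: three estimates.** For $t>s$, the uncancelled fraction of disturbance $s$ is

$$
\varphi_{t,s}=a^{-(t-s-1)}z_{t,s}=1+\sum_{i=s}^{t-1}a^{-(i-s)}u^1_{i,s}.
$$

For $s<r\le t$, its counterpart under the local silent plan is

$$
\bar\varphi^{\,r}_{t,s}=\varphi_{r,s}+\sum_{i=r}^{t-1}a^{-(i-s)}\bar u^{1,r}_{i,s}.
$$

For each $r$ and $\omega$, the matrix $(\bar\varphi^{\,r}_{t,s})_{t\ge r,\,s<r}$ has rank at most $k+1$. Indeed, after column $s$ is divided by $a^s$, all rows lie in the subspace of (R3).

We claim that

$$
\begin{aligned}
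\|\varphi_{t,s}\|^2&=O(c^{-\varepsilon})&&\text{if }t\ge f(s),&&\text{(8a)}\\
\|\varphi_{t,s}-1\|^2&=O(c^{-\varepsilon})&&\text{if }s\ge g(t)-h,&&\text{(8b)}\\
\|\varphi_{t,s}-\bar\varphi^{\,r}_{t,s}\|^2&=O(c^{-\varepsilon})&&\text{if }r\ge g(t)-h.&&\text{(8c)}
\end{aligned}
$$

For (8a), use $\|z_{t,s}\|^2\le\mu^{-t}\mathcal C$ and the first identity in (6).

For (8b), note that $\bar u^{0,s}_{i,s}=0$ by (R2). Lemma 2 and $\lambda a^2<1$ give

$$
\|\varphi_{t,s}-1\|\le O(1)\sum_{i=s}^{t-1}\left(\frac{\mathcal C}{c\mu^s(\lambda a^2)^{i-s}}\right)^{1/2}
\le O(1)\left(\frac{\mathcal C}{c\mu^s(\lambda a^2)^{t-s}}\right)^{1/2}.
$$

Now apply the second identity in (6).

For (8c), apply Lemma 2 to $\bar u^{1,r}_i$ and use $a^{-(i-s)}\le a^{-(i-r)}$. This gives the same bound with $r$ in place of $s$.

There are $O(T^3)$ quantities in (8). By Markov's inequality and a union bound, for large $c$ some $\omega$ makes all of them at most $\eta=c^{-\varepsilon/4}$ in absolute value. Fix this $\omega$, and note that $\eta T\to0$.

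**Step 2: choice of $r$.** Since $g(1)\le1$ and $T\ge n=f(0)$, we have $\varphi_{1,0}\ge1-\eta$ and $|\varphi_{T,0}|\le\eta$. So there is a largest $r\in\{1,\dots,T-1\}$ with

$$
|\varphi_{r+1,0}-\varphi_{r,0}|\ge\frac1{2T}.\tag{9}
$$

Maximality gives $|\varphi_{t,0}|\le1$ for all $t>r$.

We have $r<n$, since otherwise (8a) would contradict (9). Likewise (8b) forces $g(r+1)>h$, that is, $g(r)>2$.

**Step 3: a triangular submatrix.** Define $\tau_0=r$, $\sigma_j=g(\tau_{j-1})$ and $\tau_j=f(\sigma_j)$ for $j\ge1$. Both sequences increase, because $\sigma_1>2$, $\sigma_{j+1}=b+\theta\sigma_j$ and $\tau_1>n>r$.

The map $r\mapsto\sigma_{k+1}$ is affine, has slope at least one, and fixes $n$. Since $r<n$, it follows that $\sigma_{k+1}\le r$.

Choose rows $t'_i=\lfloor\tau_i\rfloor+1$ for $0\le i\le k$, and columns $s'_j=\lfloor\sigma_j\rfloor-1$ for $1\le j\le k+1$. Then $1\le s'_j<r<t'_i\le f(n)+1\le T$ for large $c$.

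- If $i\ge j$, then $t'_i\ge f(s'_j)$. By (8a), $|\varphi_{t'_i,s'_j}|\le\eta$.
- If $i<j$, then $g(t'_i)\le g(\tau_{j-1}+1)\le s'_j+h$. By (8b), $|\varphi_{t'_i,s'_j}-1|\le\eta$.

The second estimate also holds in rows $r$ and $r+1$, for every $j$. Moreover $g(t'_k)-h\le s'_{k+1}<r$, so (8c) applies to every row from $r$ to $t'_k$ and every column $s<r$.

**Step 4: the contradiction.** In $\bar\varphi^{\,r}$, keep the columns $0,s'_1,\dots,s'_{k+1}$. Take the difference of rows $r+1$ and $r$, followed by rows $t'_0,\dots,t'_k$. The resulting square matrix is

$$
\begin{bmatrix}\delta&O(\eta)\\ O(1)&\Theta+O(\eta)\end{bmatrix},\qquad|\delta|\ge\frac1{2T}-2\eta ,
$$

where $\Theta$ has ones on and above its diagonal and zeros below. Its determinant is $\delta(1+O(\eta))+O(\eta)$, which is nonzero for large $c$. Thus $\bar\varphi^{\,r}$ has rank at least $k+2$, a contradiction. ∎

## Appendix D: Proof of Lemma 4

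Given the links, the closed loop is linear in the $D_s$. By orthogonality, we may add the squared responses to separate unit impulses. Normalize $\max_{s\le t}\mathbb ED_s^2$ to one.

Follow an impulse entering at time $s$, up to the first certified slot. Until $C^1$ executes it, it contributes $a^{t-s}$ to $Z_t$ and lies in exactly one entry of the local ledger. Afterwards it contributes nothing.

Let $i\ge s$ be the first time with $\Gamma_i=1$. Before time $i$, the impulse is absent from the global ledger, so any reply returns it to the local open entry. From time $i$ on, the two ledgers agree on it. This gives two facts.

- **(a)** If $i\le s_{j+1}$, the impulse is executed by time $t_j$.
- **(b)** It contributes to $U^0-U^1$ only at an execution time $t_j$. This requires that $s\le s_{j+1}$, that $\Gamma_{s:s_{j+1}}=0$, and that slots $s_{j+1}+1,\dots,t_j$ are silent.

Let $t_{j-1}<t\le t_j$, with $t_{-1}=-1$. By (a), the probability that no slot before $t$ is certified and the impulse is still present is at most $\mu^t(p/\mu)^{(s_j-s)_+}$. By (4), the state cost is therefore at most

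$$
\mu^t\sum_{s\le t}a^{2(t-s)}(p/\mu)^{(s_j-s)_+}\le O(1)\,\mu^ta^{2(t-s_j)}\le O(1)\,\mu^{t_j}a^{2(t_j-s_j)} .
$$

Each coefficient of $U^1_t$ is either zero or $-a$ times the corresponding coefficient of $Z_t$. Its cost thus obeys the same bound.

By (b), the disagreement cost vanishes unless $t=t_j$. In that case it is at most

$$
c\sum_{s\le s_{j+1}}a^{2(t_j-s+1)}\mu^sp^{s_{j+1}-s}\lambda^{t_j-s_{j+1}}\le O(1)\,c\,\mu^{s_{j+1}}(\lambda a^2)^{t_j-s_{j+1}} .
$$

For $j\le k$, both bounds are $O(c^{\gamma_k})$ by (6), since rounding changes only constants. Each later batch translates the unrounded times by $\Delta$, which multiplies both bounds by $\mu^\Delta$. Since $(j-k)_+\Delta\ge(t-\hat t_k)_+$, the lemma follows. ∎

## Appendix E: Proof of Theorem 1

Assume (4), fix $\varepsilon>0$, and take $c$ large. By Lemmas 1 and 3, every window of $T+1$ slots has expected cost at least $c^{\gamma_k-\varepsilon}$ under any strategy of order $k$. Hence $J_k(c)\ge c^{\gamma_k-\varepsilon}/(T+1)$.

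For the upper bound, use the strategy of Section IV. If $\mu=1$, it never restarts, and Lemma 4 gives $\mathbb E\,\mathcal E_t=O(c^{\gamma_k})$. If $\mu<1$, the state after each restart is a fresh noise sample. Summing over the possible clock values gives

$$
\mathbb E\,\mathcal E_t\le O(c^{\gamma_k})\sum_{i\ge0}\mu^{(i-\hat t_k)_+}=O(c^{\gamma_k}\log c).
$$

These bounds prove the limit.

If $\mu a^2<1$, let both controllers apply $-aZ_t$ in certified slots and zero otherwise. This strategy has order zero, and the actions always agree. Its expected stage cost is at most

$$
(1+a^2)\sum_{i\ge0}\mu^i\sum_{j=0}^ia^{2j},
$$

which is finite and independent of $c$. ∎

## Appendix F: Proof of Theorem 2

Choose $a>1$ with $pa^2<1$. Since $\mu=1$, condition (4) holds. Put

$$
\varepsilon=(\gamma_{k+3}-\gamma_{k+4})/4,\qquad \zeta^2=c^{-(\gamma_{k+3}+\gamma_{k+4})/2},
$$

and take $c$ large. Let $G_t=G^1_t-G^0_t$. Define $y_0=0$ and

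$$
y_{t+1}=\mathbb E[Y_{t+1}^2\mid R_t=1]=1+\zeta^2\,\mathbb EG_t^2 .\tag{10}
$$

The *age* at time $t$ is the number of consecutive slots with $R=0$ immediately before $t$. It equals $m<t$ with probability $T^{-1}(1-1/T)^m$. It is dominated by a geometric variable of mean at most $T$.

Condition on age $m$, and let $\tau=t-m$. The global signs and the noise in each slot are independent of the current state. So the increments of $G$ are orthogonal, and

$$
\mathbb EG_t^2=\mathbb EG_\tau^2+\sum_{i=\tau}^{t-1}\mathbb E\big[Z_i^2+c(L^1_i-L^0_i)^2+2\big].\tag{11}
$$

Under the same conditioning, $\mathbb EY_\tau^2=y_\tau$, and both $\mathbb EG_\tau^2$ and $\mathbb E(L^1_\tau-L^0_\tau)^2$ are at most $2$. For $\tau<i\le t$,

$$
\mathbb E(L^1_i-L^0_i)^2=\mathbb E(U^1_{i-1}-U^0_{i-1})^2+2 .
$$

**Order $k$ fails.** Here $d^1_X=4$, so Lemma 1 gives responses of rank $k+4$. If $m\ge T+2$, Lemmas 1 and 3 bound (11) below by $c^{\gamma_{k+3}-\varepsilon}y_\tau$.

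For $t\ge2T+2$, the ages $T+2,\dots,2T+1$ have total probability at least $(1-1/T)^{2T+1}\ge1/10$. By (10),

$$
y_{t+1}\ge\frac{c^{\varepsilon}}{10}\ \min_{t-2T-1\le\tau\le t}y_\tau .
$$

For large $c$ the factor is at least $2$. Since $y_\tau\ge1$ for $\tau\ge1$, induction gives $y_t\ge2^{\lfloor(t-1)/(2T+2)\rfloor}$. Finally, $\mathbb E|X_t|^2\ge y_t/T$.

**Order $k+4$ succeeds.** Apply the strategy of Section IV, with order $k+4$, to the coordinate $Z$. Clear the ledgers and restart the clock after each slot with $R=1$. Both controllers observe these slots.

After a restart at $\tau$, the disturbances are $Z_\tau$ and the terms $S^1_iY_i$ plus noise. They are orthogonal and independent of the links from time $\tau$ on. Up to time $t-1$, their second moments are at most $y_\tau+m$.

By Lemma 4, the right side of (11) is at most

$$
O(c^{\gamma_{k+4}})\,m(y_\tau+m)+O(c)(m+1).
$$

Averaging over the age gives

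$$
y_{t+1}\le O(Tc^{-2\varepsilon})\max_{\tau\le t}y_\tau+\kappa ,
$$

with $\kappa<\infty$ independent of $t$. For large $c$ the coefficient is at most $1/2$, so $\sup_ty_t\le2\kappa$.

Lemma 4 and the dynamics now bound the conditional second moment of every state and action by a fixed polynomial in the age. The age has uniformly bounded moments, so the strategy is stabilizing. ∎

## Appendix G: Proof of Theorem 3

We first derive two necessary conditions. They correspond to those for acknowledged links in [3, Theorem 1].

First, $(A,B)$ is stabilizable. Otherwise some $v\ne0$ satisfies $v^*A=\chi v^*$ and $v^*B=0$ with $|\chi|\ge1$. Then $v^*X_t$ has unbounded variance under every strategy.

Second, let $v$ be a unit vector with $v^*A^{11}=\chi v^*$ and $v^*B^{11}=0$. Then

$$
v^*X^1_t=\sum_{i<t}\chi^{t-1-i}\,v^*\big(A^{10}X^0_i+B^{10}U^0_i+W^1_i\big).
$$

If $\Gamma_{s+1:t-1}=0$, none of the $X^0_i,U^0_i$ in this sum depends on $W^1_s$. Conditional on such links, the coefficient of $v^*X^1_t$ along $v^*W^1_s$ is $\chi^{t-1-s}$. Bessel's inequality gives

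$$
\mathbb E|v^*X^1_t|^2\ge\sum_{s<t}(p|\chi|^2)^{t-1-s}.
$$

Hence $p|\chi|^2<1$.

Now choose $F^1$ so that $\tilde A^{11}=A^{11}+B^{11}F^1$ is nilpotent on the reachable subspace of $(A^{11},B^{11})$. Every left eigenvector of $\tilde A^{11}$ with nonzero eigenvalue annihilates that subspace, and hence annihilates $B^{11}$. By the second condition, $\sqrt p\,\tilde A^{11}$ has spectral radius less than one.

Let $\tilde A$ be $A$ with $A^{11}$ replaced by $\tilde A^{11}$, and let $B^0$ be the first block column of $B$. Consider a left eigenvector $v=(v^0,v^1)$ of $\tilde A$ with eigenvalue $|\chi|\ge1$. Triangularity gives $(v^1)^*\tilde A^{11}=\chi(v^1)^*$, so $(v^1)^*B^{11}=0$ and $v^*A=\chi v^*$. The first condition then forces $v^*B^0\ne0$. Thus some $F^0$ makes $\tilde A+B^0F^0$ stable.

Use $U^1_t=F^1X^1_t$ and $U^0_t=F^0\,\mathrm{vec}(X^0_t,\hat X^1_t)$. The estimate $\hat X^1_t$ equals $X^1_t$ when a packet arrives, and otherwise follows the noiseless closed-loop model. Its error obeys

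$$
e_{t+1}=(1-\Gamma_{t+1})(\tilde A^{11}e_t+W^1_t),
$$

so it has bounded second moments. The state follows the stable matrix $\tilde A+B^0F^0$, driven by $e_t$ and $W_t$. The states and actions therefore have bounded second moments. ∎
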